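# ON THE PARAMETER DEPENDENCE OF STRONG CONVERGENCE FOR GENERALIZED HYBRID PROXIMAL POINT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid proximal point algorithm of Ceng and Ho converges weakly to a common element of the zero set of a maximal monotone operator $T$ and the fixed point set of a nonexpansive mapping $A$ in a Hilbert space. We ask for which parameters it converges strongly from every starting point and under all summable perturbations. The regularization parameters $c_n$ and the weights $\beta_n$ are assumed to be bounded and bounded away from zero, and the relaxation parameters $\alpha_n>0$ satisfy $\sum\alpha_n=\infty$ and $\sup(\alpha_n+\beta_n)<2$. If $\sum\alpha_n(\beta_n/c_n-\rho)^2<\infty$, the answer depends only on the number $\rho$. If $T$ or $I-A$ is angle-bounded, for instance a subdifferential, it does not depend on the parameters at all. In general it does depend on $\rho$: in a separable infinite dimensional Hilbert space, the sets of ratios giving strong convergence are exactly the $G_\delta$ subsets of $(0,\infty)$.

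**Key Words and Phrases:** Maximal monotone operator, nonexpansive mapping, proximal point algorithm, strong convergence, asymptotic equivalence, angle-bounded operator, $G_\delta$ set.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 65J15.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $T$ is a maximal monotone operator on $H$, with zero set $\Omega=T^{-1}(0)$ and resolvents $J_c=(I+cT)^{-1}$, $c>0$. Rockafellar's proximal point algorithm [20] approximates a point of $\Omega$ by applying the resolvents successively. Its relaxed form
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nJ_{c_n}(x_n)+e_n,\quad \forall n\ge0, \tag{1.1}$$
where $e_n$ is an error, is due to Gol'shtein and Tret'yakov [15] and to Eckstein and Bertsekas [12]. The convergence theorems for (1.1) give weak convergence, and Güler [16] showed that strong convergence can fail.

Let $A:H\to H$ be nonexpansive and suppose that
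$$Z:=\mathrm{Fix}(A)\cap\Omega\neq\emptyset .$$
Ceng and Ho [10] combined (1.1) with Yamada's hybrid steepest-descent method [21] and obtained the algorithm
$$\begin{cases}x_{n+1}=(1-\alpha_n)x_n+\alpha_nJ_{c_n}(y_n)+e_n,\\ y_n=(1-\beta_n)x_n+\beta_n\big(Ax_n-\lambda_n\mu F(Ax_n)\big),\quad\forall n\ge0.\end{cases} \tag{1.2}$$
Here $\mu>0$, $\lambda_n\ge0$, and $F:H\to H$ is Lipschitzian. (In [10], $F$ is also strongly monotone, which we shall not need.) Under the criterion
$$\sum_{n=0}^\infty(\lambda_n+\|e_n\|)<\infty \tag{1.3}$$
and suitable conditions on $\alpha_n,\beta_n,c_n$, they proved weak convergence to a point of $Z$ [10, Theorem 3.2]. To obtain strong convergence they changed the algorithm by adding an anchor.

Algorithm (1.2) has three free parameter sequences, so one may ask whether a change of algorithm is needed. *For given $T$ and $A$, can a choice of parameters turn weak convergence into strong convergence, and what can the set of successful choices look like?*

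Counterexamples to strong convergence are known for many individual methods [1, 5, 6, 13, 16, 17]. On the positive side, strong convergence holds for odd averaged mappings [2], and Bartz, Bauschke and Gao [3] recently proved it for the Krasnosel'skii–Mann iteration of a linear nonexpansive mapping with general parameters.

The work closest to our question is the theory of asymptotic equivalence, which compares a discrete method with the flow $\dot x\in-Tx$; see Passty [18], Güler [16], Contreras and Peypouquet [11] and the survey [19]. That theory handles subdifferentials well, but for general monotone operators it requires square-summable steps. The restriction cannot simply be removed: for the generator of plane rotations the flow does not converge, while the proximal point algorithm with a constant step does. We therefore compare discrete methods with one another.

We call the parameters *admissible* if, for some $\varepsilon>0$ and all $n$,
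$$\alpha_n>0,\quad \sum_{n=0}^\infty\alpha_n=\infty,\quad \beta_n\ge\varepsilon,\quad \alpha_n+\beta_n\le2-\varepsilon,\quad \varepsilon\le c_n\le1/\varepsilon. \tag{1.4}$$
For $\rho>0$ put $W_\rho=\big(I+T+\rho(I-A)\big)^{-1}$, and let
$$\Sigma(T,A)=\{\rho>0:\ \{W_\rho^nx\}\text{ converges strongly for every }x\in H\}.$$
For admissible parameters we prove the following.

- If $\sum\alpha_n(\beta_n/c_n-\rho)^2<\infty$, then all sequences generated by (1.2)–(1.3) converge strongly if and only if $\rho\in\Sigma(T,A)$ (Theorem 3.1).
- If $T$ or $I-A$ is angle-bounded, this property is independent of the parameters (Theorem 3.2). In particular, for (1.1) it is a property of the maximal monotone operator $T$ alone.
- If $H$ is separable and infinite dimensional, the sets $\Sigma(T,A)$ are exactly the $G_\delta$ subsets of $(0,\infty)$ (Theorem 3.3).

For example, there is a problem on which (1.2), with constant admissible parameters, converges strongly from every starting point exactly when $\beta/c$ is irrational.

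The comparison argument differentiates the inner product of two interpolated orbits. It draws on the classical estimate for two Yosida approximations [7] and on the use of inner products along an orbit in [2, 9]. The additional idea is to start the second orbit from a contracted copy of a late point of the first. The construction in Theorem 3.3 uses a chain of slow plane rotations, as in [1, 13, 17]. To it we attach oscillators which absorb the orbit at prescribed values of $\rho$.

We use the following notation:

- $\rightharpoonup$ denotes weak convergence, and $d(x,Z)$ is the distance from $x$ to $Z$.
- $B=I-A$, and $C$ denotes a positive constant which may change from line to line.

## 2. Preliminaries

The set $Z$ is closed and convex. The operator $B$ is $2$-Lipschitzian, and the nonexpansivity of $A$ is equivalent to
$$2\langle Bx-By,x-y\rangle\ge\|Bx-By\|^2,\quad\forall x,y\in H. \tag{2.1}$$
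Hence $T+\rho B$ is maximal monotone and $W_\rho:H\to H$ is nonexpansive; see [4].

Following Brézis and Browder [8], a monotone operator $M$ is called *angle-bounded* if there is $\sigma>0$ such that
$$\langle u_1-u_2,z_2-z_3\rangle\le\sigma\langle u_1-u_3,z_1-z_3\rangle\quad\text{whenever }u_i\in Mz_i,\ i=1,2,3. \tag{2.2}$$
By cyclic monotonicity, the subdifferential of a proper convex function satisfies (2.2) with $\sigma=1$.

**Lemma 2.1.** (see [4]). *(i) (Demiclosedness principle) If $f:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-f(x_n)\to0$, then $f(x)=x$.*

*(ii) (Opial's lemma) If $\lim\|x_n-p\|$ exists for every $p\in Z$ and all weak cluster points of $\{x_n\}$ lie in $Z$, then $\{x_n\}$ converges weakly to a point of $Z$.*

The next definition isolates what (1.2) and the iteration of $W_\rho$ have in common.

**Definition 2.1.** Let $\{h_n\}\subset(0,\infty)$ be bounded with $\sum h_n=\infty$, and let $0<\inf\rho_n\le\sup\rho_n<\infty$. A sequence $\mathcal U=\{U_n\}$ of nonexpansive self-mappings of $H$ is a *scheme with steps $h_n$ and ratios $\rho_n$* if there is a constant $C$ with the following property. For every $n$ and $x\in H$ there are $z,w\in H$, $u\in Tz$ and $b=Bw$ such that
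$$x-U_nx=h_n(u+\rho_nb) \tag{2.3}$$
and, for every $p\in Z$,
$$h_nE\le C\big(\|x-p\|^2-\|U_nx-p\|^2\big), \tag{2.4}$$
where
$$E=\|u\|^2+\|b\|^2+\|x-z\|^2+\|x-w\|^2+\langle u,z-p\rangle+\langle b,w-p\rangle .$$

All six terms of $E$ are nonnegative, so every $U_n$ fixes $Z$ pointwise. Every tail $\{U_n\}_{n\ge N}$ of a scheme is a scheme. An *orbit* is a sequence with $x_{n+1}=U_nx_n$, and we write $z_n,w_n,u_n,b_n,E_n$ for the quantities attached to $x_n$. A scheme is *strongly convergent* if all its orbits converge strongly.

**Lemma 2.2.** *(i) For admissible parameters, the mappings*
$$U_nx=(1-\alpha_n)x+\alpha_nJ_{c_n}(x-\beta_nBx) \tag{2.5}$$
*form a scheme with steps $\alpha_nc_n$ and ratios $\beta_n/c_n$.*

*(ii) The constant sequence $\{W_\rho\}$ is a scheme with steps $1$ and ratios $\rho$.*

**Proof.** (i) We drop the index $n$. Put $w=x$, $b=Bx$, $z=J_c(x-\beta b)$, $r=x-z$ and $u=(r-\beta b)/c$. Then $u\in Tz$ and $x-Ux=\alpha r$, which is (2.3). Take two points of $H$ and let a bar denote the difference of the corresponding quantities. Expanding with $c\bar u=\bar r-\beta\bar b$ and $\bar z=\bar x-\bar r$, we get
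$$\frac{\|\bar x\|^2-\|\bar x-\alpha\bar r\|^2}{\alpha}=2c\langle\bar u,\bar z\rangle+(2-\alpha-\beta)\|\bar r\|^2+\beta\|\bar r-\bar b\|^2+\beta\big(2\langle\bar b,\bar x\rangle-\|\bar b\|^2\big).$$
The four terms on the right are nonnegative, so $U$ is nonexpansive. (This range of $\alpha,\beta$ is known for forward-backward splitting; see [14].)

Now let the second point be $p\in Z$, at which $u=b=r=0$. By (1.4), each of $\langle u,z-p\rangle$, $\|r\|^2$, $\|r-b\|^2$ and $2\langle b,x-p\rangle-\|b\|^2$ is at most a constant times the left side. The same then holds for $\|b\|^2$, $\langle b,x-p\rangle$ and $\|u\|^2$. This gives (2.4).

(ii) Put $z=w=W_\rho x$, so that $x-z=u+\rho b$ with $u\in Tz$ and $b=Bz$. Then
$$\|x-p\|^2-\|z-p\|^2=\|x-z\|^2+2\langle u,z-p\rangle+2\rho\langle b,z-p\rangle .$$
Since $\|b\|^2\le2\langle b,z-p\rangle$ and $u=x-z-\rho b$, (2.4) follows. □

**Lemma 2.3.** *Every orbit $\{x_n\}$ of a scheme converges weakly to a point of $Z$. It converges strongly if and only if $\inf_nd(x_n,Z)=0$. The starting points of the strongly convergent orbits form a closed set.*

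**Proof.** Fix $p\in Z$. By (2.4), $\|x_n-p\|$ is nonincreasing and $\sum h_nE_n<\infty$. The function $\varphi(x)=\|x-J_1x\|+\|Bx\|$ is $3$-Lipschitzian. Since $z_n=J_1(z_n+u_n)$,
$$\varphi(x_n)\le2\|x_n-z_n\|+\|u_n\|+\|b_n\|+2\|x_n-w_n\|\le6\sqrt{E_n}.$$
Also $\|x_{n+1}-x_n\|\le Ch_n\sqrt{E_n}$, and hence $|\varphi(x_{n+1})^2-\varphi(x_n)^2|\le Ch_nE_n$. Thus $\varphi(x_n)$ converges. Its limit is $0$, because $\sum h_n\varphi(x_n)^2<\infty$ and $\sum h_n=\infty$. Weak convergence follows from Lemma 2.1.

The second assertion holds because the weak limit lies in $Z$ and $\|x_n-x_m\|\le2d(x_N,Z)$ for $n,m\ge N$. The third holds because $\inf_nd(x_n,Z)$ is a $1$-Lipschitzian function of $x_0$. □

The last lemma of this section is the usual reduction of summable perturbations to exact orbits.

**Lemma 2.4.** *Let the parameters be admissible, let $\mathcal U$ be the scheme (2.5), and fix $p\in Z$. Let $\{x_n\}$ be generated by (1.2) with $s:=\sum(\lambda_n+\|e_n\|)<\infty$, and put $g_n=x_{n+1}-U_nx_n$. Then*
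$$\sum_{n=0}^\infty\|g_n\|\le Cs\,\exp(Cs)\,(1+\|x_0-p\|), \tag{2.6}$$
*where $C$ depends only on $\mu$, $F$ and $p$. The sequence $\{x_n\}$ converges weakly to a point of $Z$. It converges strongly if every tail of $\mathcal U$ is strongly convergent.*

**Proof.** Since $\alpha_n\beta_n\le1$ and $\|Ax_n-p\|\le\|x_n-p\|$,
$$\|g_n\|\le\|e_n\|+\lambda_n\mu\|F(Ax_n)\|\le C(\lambda_n+\|e_n\|)(1+\|x_n-p\|).$$
Together with $\|x_{n+1}-p\|\le\|x_n-p\|+\|g_n\|$, this gives $1+\|x_n-p\|\le\exp(Cs)(1+\|x_0-p\|)$, and (2.6) follows.

Let $\{x_n^N\}_{n\ge N}$ be the orbit of $\{U_n\}_{n\ge N}$ starting at $x_N$. Nonexpansivity gives
$$\sup_{n\ge N}\|x_n-x_n^N\|\le\sum_{j\ge N}\|g_j\|\to0\quad(N\to\infty).$$
Weak convergence to a point of the closed set $Z$, and strong convergence, both pass to such uniform limits. It remains to apply Lemma 2.3. □

## 3. Main results

We begin with the comparison principle on which the first two theorems rest.

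**Proposition 3.1.** *Let $\mathcal U$ and $\tilde{\mathcal U}$ be schemes with steps $h_n,\tilde h_m$ and ratios $\rho_n,\tilde\rho_m$. Assume one of the following conditions:*

*(a) $\sum h_n(\rho_n-\rho)^2+\sum\tilde h_m(\tilde\rho_m-\rho)^2<\infty$ for some $\rho>0$;*

*(b) $B$ is angle-bounded;*

*(c) $T$ is angle-bounded.*

*Then $\mathcal U$ is strongly convergent if and only if $\tilde{\mathcal U}$ is.*

**Proof.** By symmetry we may suppose that $\tilde{\mathcal U}$ is strongly convergent. Let $\{x_n\}$ be an orbit of $\mathcal U$. After a translation, its weak limit is $0\in Z$. We must show that $L:=\lim\|x_n\|$ is zero.

Let $\{\tilde x_m\}$ be any orbit of $\tilde{\mathcal U}$, and form $E_n$ and $\tilde E_m$ with $p=0$. The constants below do not depend on the choice of $\{\tilde x_m\}$ or on any index.

By monotonicity,
$$\langle u_n,\tilde z_m\rangle+\langle\tilde u_m,z_n\rangle\le\langle u_n,z_n\rangle+\langle\tilde u_m,\tilde z_m\rangle\le E_n+\tilde E_m .$$
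Moreover, $|\langle u_n,\tilde x_m-\tilde z_m\rangle|$ and $|\langle\tilde u_m,x_n-z_n\rangle|$ are at most $(E_n+\tilde E_m)/2$. The same reasoning applies to $B$, and so
$$\langle u_n,\tilde x_m\rangle+\langle\tilde u_m,x_n\rangle\le2(E_n+\tilde E_m),\qquad \langle b_n,\tilde x_m\rangle+\langle\tilde b_m,x_n\rangle\le2(E_n+\tilde E_m). \tag{3.1}$$
If $T$ is angle-bounded, then (2.2) with $z_3=u_3=0$ gives $\langle u_n,\tilde z_m\rangle\le\sigma\langle u_n,z_n\rangle+\langle\tilde u_m,\tilde z_m\rangle$, and symmetrically. In that case *each* of $\langle u_n,\tilde x_m\rangle$ and $\langle\tilde u_m,x_n\rangle$ is at most $C(E_n+\tilde E_m)$. If $B$ is angle-bounded, the same is true of $\langle b_n,\tilde x_m\rangle$ and $\langle\tilde b_m,x_n\rangle$.

Write $x_n-x_{n+1}=\tau_nv_n$, where
$$(\tau_n,v_n)=\begin{cases}(h_n,\ u_n+\rho_nb_n)&\text{in cases (a) and (b)},\\ (h_n\rho_n,\ \rho_n^{-1}u_n+b_n)&\text{in case (c)}.\end{cases}$$
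Put $\theta_n=\rho_n-\rho$ in case (a) and $\theta_n=0$ otherwise, and define $\tilde\tau_m,\tilde v_m,\tilde\theta_m$ in the same way. Let
$$Q_n=E_n+\theta_n^2\|\tilde x_0\|^2,\qquad \tilde Q_m=\tilde E_m+\tilde\theta_m^2\|\tilde x_0\|^2 .$$
We claim that
$$\langle v_n,\tilde x_m\rangle+\langle\tilde v_m,x_n\rangle\le C(Q_n+\tilde Q_m),\quad\forall n,m\ge0. \tag{3.2}$$
In cases (b) and (c), apply the separate bounds to the angle-bounded operator and (3.1) to the other one. In case (a), write
$$\rho_n\langle b_n,\tilde x_m\rangle+\tilde\rho_m\langle\tilde b_m,x_n\rangle=\tilde\rho_m\big(\langle b_n,\tilde x_m\rangle+\langle\tilde b_m,x_n\rangle\big)+(\theta_n-\tilde\theta_m)\langle b_n,\tilde x_m\rangle .$$
Since $\|\tilde x_m\|\le\|\tilde x_0\|$, the last term is at most $E_n+(\theta_n^2+\tilde\theta_m^2)\|\tilde x_0\|^2$. Now (3.2) follows from (3.1).

Fix $N\ge0$. Let $X:[0,\infty)\to H$ be the piecewise affine path through $x_N,x_{N+1},\dots$ which takes time $\tau_n$ to pass from $x_n$ to $x_{n+1}$. Let $Y$ be the corresponding path through $\tilde x_0,\tilde x_1,\dots$. While $X$ is on its segment with index $n$ and $Y$ on its segment with index $m$,
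$$\begin{aligned}-\frac{d}{dt}\langle X,Y\rangle&=\langle v_n,Y\rangle+\langle\tilde v_m,X\rangle\\&\le\langle v_n,\tilde x_m\rangle+\langle\tilde v_m,x_n\rangle+(\tau_n+\tilde\tau_m)\|v_n\|\|\tilde v_m\|\le C(Q_n+\tilde Q_m).\end{aligned}$$
As $t\to\infty$, $X(t)\rightharpoonup0$ and $Y(t)$ converges strongly, so $\langle X(t),Y(t)\rangle\to0$. Integrating over $[0,\infty)$ and using (2.4), we find a constant $C_0$ such that
$$\langle x_N,\tilde x_0\rangle\le C\Big(\sum_{n\ge N}h_nQ_n+\sum_{m\ge0}\tilde h_m\tilde Q_m\Big)\le C_0\big(\|x_N\|^2-L^2+\|\tilde x_0\|^2\big).$$
This holds for every $N$ and every $\tilde x_0\in H$. The choice $\tilde x_0=x_N/(2C_0)$ yields
$$\|x_N\|^2\le4C_0^2\big(\|x_N\|^2-L^2\big).$$
Letting $N\to\infty$, we obtain $L=0$. □

For fixed $T,A,F,\mu$ and fixed admissible parameters, consider two mutually exclusive statements.

**(S)** Every sequence generated by (1.2) under (1.3) converges strongly to a point of $Z$.

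**(W)** There are $x^*\in H$ and $\delta>0$ such that every sequence generated by (1.2) with $\|x_0-x^*\|<\delta$ and $\sum(\lambda_n+\|e_n\|)<\delta$ converges weakly, but not strongly, to a point of $Z$.

**Theorem 3.1.** *Let $T$ be maximal monotone, $A$ nonexpansive and $F$ Lipschitzian, with $\mathrm{Fix}(A)\cap\Omega\ne\emptyset$. Let the parameters be admissible, and suppose that for some $\rho>0$*
$$\sum_{n=0}^\infty\alpha_n\Big(\frac{\beta_n}{c_n}-\rho\Big)^2<\infty. \tag{3.3}$$
*Then (S) holds if $\rho\in\Sigma(T,A)$, and (W) holds if $\rho\notin\Sigma(T,A)$.*

**Proof.** Let $\mathcal U$ be the scheme (2.5). By Lemma 2.2 and (3.3), Proposition 3.1(a) applies to $\{W_\rho\}$ and any tail of $\mathcal U$. If $\rho\in\Sigma(T,A)$, all these tails are strongly convergent, and Lemma 2.4 gives (S).

If $\rho\notin\Sigma(T,A)$, then $\mathcal U$ has an orbit $\{x_n^*\}$ which does not converge strongly. By Lemma 2.3, $\eta:=\inf_nd(x_n^*,Z)>0$. Put $x^*=x_0^*$. A sequence generated by (1.2) satisfies
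$$\|x_n-x_n^*\|\le\|x_0-x^*\|+\sum_{j=0}^\infty\|g_j\|.$$
By (2.6), the right side is less than $\eta/2$ if the number $\delta$ in (W) is small enough. Then $d(x_n,Z)\ge\eta/2$ for all $n$, while $\{x_n\}$ converges weakly to a point of $Z$ by Lemma 2.4. □

The next theorem needs no condition on the ratios. It covers the case $T=\partial\phi$ considered in [10, Remark 3.1], with an arbitrary nonexpansive mapping $A$.

**Theorem 3.2.** *Let $T$, $A$ and $F$ be as in Theorem 3.1, and suppose that $T$ or $I-A$ is angle-bounded. Then exactly one of the following alternatives occurs:*

*(i) $\Sigma(T,A)=(0,\infty)$, and (S) holds for all admissible parameters;*

*(ii) $\Sigma(T,A)=\emptyset$, and (W) holds for all admissible parameters.*

**Proof.** By Proposition 3.1(b) or (c), either every scheme is strongly convergent or none is. This applies to the schemes $\{W_\rho\}$ and to all tails of (2.5). Statements (S) and (W) now follow as in the proof of Theorem 3.1. □

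**Corollary 3.1.** *Let $T$ be any maximal monotone operator with $\Omega\neq\emptyset$. Assume that $\alpha_n>0$, $\sum\alpha_n=\infty$, $\sup\alpha_n<2$ and $0<\inf c_n\le\sup c_n<\infty$. The following are equivalent:*

*(i) $\{J_1^nx\}$ converges strongly for every $x\in H$;*

*(ii) algorithm (1.1) with $e_n=0$ converges strongly for every $x_0\in H$;*

*(iii) algorithm (1.1) converges strongly for every $x_0\in H$ whenever $\sum\|e_n\|<\infty$.*

**Proof.** Apply Theorem 3.2 with $A=I$, $\lambda_n=0$ and a small constant $\beta_n$. Here $B=0$ is angle-bounded and $W_\rho=J_1$. □

**Corollary 3.2.** *Let $A:H\to H$ be nonexpansive with $\mathrm{Fix}(A)\ne\emptyset$. Consider sequences $\{\alpha_n\}$ with $\alpha_n>0$, $\sum\alpha_n=\infty$ and $\sup\alpha_n<1$. If the iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_nAx_n$ converges strongly from every starting point for one such sequence, then it does so for all of them.*

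**Proof.** Apply Theorem 3.2 with $T=0$, $\beta_n=c_n=1$, $\lambda_n=0$ and $e_n=0$. □

We now show that, without angle-boundedness, the ratio in Theorem 3.1 matters, and we determine how it can matter.

**Theorem 3.3.** *Let $H$ be separable and infinite dimensional, and let $S\subset(0,\infty)$. The following are equivalent:*

*(i) $S=\Sigma(T,A)$ for some maximal monotone $T$ and nonexpansive $A$ with $\mathrm{Fix}(A)\cap\Omega\ne\emptyset$;*

*(ii) $S$ is a $G_\delta$ set.*

*Moreover, in (i) one can take $T:H\to H$ single-valued and Lipschitzian, $A$ a surjective linear isometry, and $\mathrm{Fix}(A)\cap\Omega=\{0\}$.*

**Proof.** Assume (i). If $z=W_\rho x$, then $z=W_{\rho'}\big(x+(\rho'-\rho)Bz\big)$. Hence
$$\|W_{\rho'}x-W_\rho x\|\le|\rho'-\rho|\,\|BW_\rho x\|.$$
By nonexpansivity and induction, $\rho\mapsto W_\rho^nx$ is continuous for all $n$ and $x$. Let $\mathcal D$ be a countable dense subset of $H$. Lemma 2.3 gives
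$$\Sigma(T,A)=\bigcap_{x\in\mathcal D}\ \bigcap_{k\ge1}\ \bigcup_{n\ge0}\{\rho>0:\ d(W_\rho^nx,Z)<1/k\},$$
which is a $G_\delta$ set.

For the converse, we first treat $S=(0,\infty)\setminus K$, where $K\subset(0,\infty)$ is compact and possibly empty. All separable infinite dimensional Hilbert spaces are isometric, so we may choose the space.

*Step 1. The operators.* For $k\ge1$ put
$$\delta_k=2^{-2^k},\qquad a_k=\delta_k^{18},\qquad\Lambda_k=\delta_k^4,\qquad\gamma_k=1-\sqrt{1-\Lambda_k^2}.$$
Then $\delta_{k+1}=\delta_k^2$ and $\Lambda_k^2/2\le\gamma_k\le\Lambda_k^2$.

For $\xi\in\mathbb R^2\setminus\{0\}$, let $\psi\in[0,\pi]$ be the angle between $\xi$ and $(0,1)$. Define
$$R_k\xi=|\xi|(\sin\psi',\cos\psi'),\qquad\psi'=\max\{\psi-\delta_k,0\},$$
and $R_k0=0$. The mapping $R_k$ preserves norms and does not increase the angle between two vectors, so it is nonexpansive. Therefore $V_k=I-R_k$ is monotone and $2$-Lipschitzian. Furthermore,
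$$2\langle V_k\xi,\xi\rangle=|V_k\xi|^2,\qquad V_k^{-1}(0)=\{(0,t):t\ge0\}. \tag{3.4}$$
For $s\in\ell^2$ put $\pi_ks=(s_k,s_{k+1})$, and let
$$V=\sum_{k\ge1}a_k\pi_k^*V_k\pi_k .$$
This is a monotone $1$-Lipschitzian operator on $\ell^2$.

Let $I_k$ be the set of positive integer multiples $r$ of $\Lambda_k$ such that $r\le k$ and $|r-t|\ge1/k$ for all $t\in K$. It has at most $k/\Lambda_k$ elements. Let $H$ be the Hilbert sum of the finite dimensional real spaces $H_k=\mathbb R\times\mathbb C^{I_k}$. We write its points as $x=(s,q)$, with coordinates $s_k\in\mathbb R$ and $q_{k,r}\in\mathbb C$, $r\in I_k$.

The mapping $A$ leaves $s$ unchanged and multiplies $q_{k,r}$ by $1-\gamma_k-i\Lambda_k$. This number has modulus one, so $A$ is a surjective linear isometry. The coordinates of $Tx$ are
$$(Tx)_k=(Vs)_k+\Lambda_k^3\sum_{r\in I_k}\mathrm{Re}\,q_{k,r},\qquad (Tx)_{k,r}=-\Lambda_k^3s_k-ir\Lambda_kq_{k,r}.$$
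Thus $T$ is the sum of $x\mapsto(Vs,0)$ and a skew-symmetric linear operator which leaves each $H_k$ invariant. The norm of the latter on $H_k$ is at most $\Lambda_k^3\sqrt{k/\Lambda_k}+k\Lambda_k\le2$. Hence $T$ is monotone and $3$-Lipschitzian, and so maximal monotone.

Fix $\rho>0$ and put $M=T+\rho B$. Then $(Mx)_k=(Tx)_k$ and
$$(Mx)_{k,r}=\zeta_{k,r}q_{k,r}-\Lambda_k^3s_k,\qquad\zeta_{k,r}=\rho\gamma_k+i(\rho-r)\Lambda_k. \tag{3.5}$$
By (3.4),
$$2\langle Mx,x\rangle=\sum_ka_k|V_k\pi_ks|^2+2\rho\sum_{k,r}\gamma_k|q_{k,r}|^2. \tag{3.6}$$
If $Mx=0$, then (3.6) and (3.4) give $q=0$ and $s=0$. Since $T0=0$, we have $Z=\{0\}$.

*Step 2. If $\rho\notin K$, then $\rho\in\Sigma(T,A)$.* By Lemma 2.3, it suffices to consider $x^n=(s^n,q^n)=W_\rho^nx^0$ when $x^0$ has finitely many nonzero coordinates. Since $x^{n-1}-x^n=Mx^n$,
$$\sum_{n\ge1}\big(\|x^n-x^{n-1}\|^2+2\langle Mx^n,x^n\rangle\big)\le\|x^0\|^2. \tag{3.7}$$
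For all sufficiently large $k$, the point $x^0$ vanishes in every $H_j$ with $j\ge k$, and $I_k$ contains a number $r$ with $|r-\rho|\le\Lambda_k$. Fix such $k$ and $r$. Write $\Lambda=\Lambda_k$, $\zeta=\zeta_{k,r}$, $\omega_n=q^n_{k,r}$ and $t_n=s_k^n$. Then
$$\mathrm{Re}\,\zeta\ge\rho\Lambda^2/2,\qquad|\zeta|\le(1+\rho)\Lambda^2 .$$
Let $\Delta$ denote the backward difference in $n$, and let $\|\cdot\|_2$ be the $\ell^2$ norm over $n\ge1$. By (3.6) and (3.7),
$$\|\Delta t\|_2,\ \|\Delta\omega\|_2\le\|x^0\|,\qquad\|\omega\|_2\le\frac{\|x^0\|}{\sqrt\rho\,\Lambda},\qquad\sum_{n\ge1}a_k|V_k\pi_ks^n|^2\le\|x^0\|^2. \tag{3.8}$$
By (3.5),
$$\Delta\omega_n+\zeta\omega_n=\Lambda^3t_n,\quad\forall n\ge1. \tag{3.9}$$
With the convention $\Delta\omega_0=0$, this also holds for $n=0$. Taking differences, we get $(1+\zeta)\Delta\omega_n=\Delta\omega_{n-1}+\Lambda^3\Delta t_n$ for $n\ge1$. Therefore $(|1+\zeta|-1)\|\Delta\omega\|_2\le\Lambda^3\|\Delta t\|_2$, and so
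$$\|\Delta\omega\|_2\le2\Lambda\|x^0\|/\rho .$$
Returning to (3.9) and using (3.8), we obtain
$$\|t\|_2\le C_\rho\Lambda^{-2}\|x^0\|,\qquad C_\rho=\frac2\rho+\frac{1+\rho}{\sqrt\rho}. \tag{3.10}$$

Let $P_k$ be the orthogonal projection onto $\bigoplus_{j>k}H_j$. The only part of $M$ which couples this subspace to its complement is $a_k\pi_k^*V_k\pi_k$. All other parts contribute nonnegatively to $\langle Mx,P_kx\rangle$. Since $\langle V_k\pi_ks,\pi_ks\rangle\ge0$,
$$\langle Mx,P_kx\rangle\ge a_k\langle V_k\pi_ks,(0,s_{k+1})\rangle\ge-a_k|V_k\pi_ks|\,|s_k| .$$
Consequently,
$$\|P_kx^n\|^2-\|P_kx^{n-1}\|^2\le-2\langle Mx^n,P_kx^n\rangle\le2a_k|V_k\pi_ks^n|\,|t_n| .$$
We sum this inequality, recalling that $P_kx^0=0$. The Cauchy–Schwarz inequality, (3.8) and (3.10) give
$$\sup_n\|P_kx^n\|^2\le2C_\rho\sqrt{a_k}\,\Lambda_k^{-2}\|x^0\|^2=2C_\rho\delta_k\|x^0\|^2 .$$
The right side tends to $0$ as $k\to\infty$, and each $I-P_k$ has finite rank. Since $x^n\rightharpoonup0$, it follows that $x^n\to0$.

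*Step 3. If $\rho\in K$, then $\rho\notin\Sigma(T,A)$.* Now $|\zeta_{k,r}|\ge\Lambda_k/k$ for all $k$ and all $r\in I_k$. Hence
$$0\le\eta_k:=\Lambda_k^6\sum_{r\in I_k}\mathrm{Re}\frac1{\zeta_{k,r}}\le\rho k^3\delta_k^{20},\qquad m_k:=\Lambda_k^3\Big(\sum_{r\in I_k}\frac1{|\zeta_{k,r}|^2}\Big)^{1/2}\le k^{3/2}\delta_k^6 .$$
For finitely supported $s\in\ell^2$, put $\hat s=(s,q)$ with $q_{k,r}=\Lambda_k^3s_k/\zeta_{k,r}$. By (3.5),
$$M\hat s=(Vs+Ds,\ 0),\qquad(Ds)_k=\eta_ks_k. \tag{3.11}$$

Let $\{f_k\}$ be the canonical basis of $\ell^2$. Put $\vartheta_k=a_k\sin\delta_k$ and $n_k=\lfloor(\pi/2-\delta_k)/\vartheta_k\rfloor$, so that $n_k\le3\delta_k^{-19}$. The $k$th *stage* is the list of unit vectors
$$(\sin\psi_j)f_k+(\cos\psi_j)f_{k+1},\qquad\psi_j=\pi/2-j\vartheta_k,\quad j=0,1,\dots,n_k .$$
It begins at $f_k$, and $\delta_k\le\psi_{n_k}\le2\delta_k$. Let $\{s^n\}$ be the sequence obtained by listing the stages one after another. We claim that the defects
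$$g^n=\hat s^n+M\hat s^n-\hat s^{n-1}$$
satisfy $\sum\|g^n\|<\infty$.

By (3.11), the $q$-part of $g^n$ has norm at most $\sum_km_k|s_k^n-s_k^{n-1}|$. Each sequence $\{s_k^n\}_n$ has total variation at most $2$. So the norms of the $q$-parts have sum at most $2\sum m_k<\infty$.

The $s$-part of $g^n$ is $s^n-s^{n-1}+Vs^n+Ds^n$. Suppose that $s^n$ is the point of stage $k$ with index $j\ge1$. Put $\xi=(\sin\psi_j,\cos\psi_j)$ and $\xi^\perp=(-\cos\psi_j,\sin\psi_j)$. Since $\psi_j\ge\delta_k$,
$$V_k\xi=(1-\cos\delta_k)\xi-(\sin\delta_k)\xi^\perp,\qquad\pi_k(s^n-s^{n-1})=(1-\cos\vartheta_k)\xi+(\sin\vartheta_k)\xi^\perp .$$
By the choice of $\vartheta_k$,
$$|\pi_k(s^n-s^{n-1})+a_kV_k\xi|\le\frac{\vartheta_k^2}2+\frac{a_k\delta_k^2}2+\frac{\vartheta_k^3}6\le2\delta_k^{20}.$$
For $k>1$, the term of $Vs^n$ with index $k-1$ vanishes by (3.4), because $\pi_{k-1}s^n=(0,\sin\psi_j)$. The term with index $k+1$ has norm at most $2a_{k+1}=2\delta_k^{36}$, and the remaining terms vanish. Also $\|Ds^n\|\le\eta_k+\eta_{k+1}$. Thus the $s$-part of $g^n$ has norm at most $Ck^3\delta_k^{20}$, with $C$ depending only on $\rho$. The $n_k$ steps of stage $k$ together contribute at most $Ck^3\delta_k$.

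The step from the end of stage $k$ to $f_{k+1}$ contributes at most $2\delta_k+2a_{k+1}+\eta_{k+1}$. These bounds are summable in $k$, which proves the claim.

Since $\hat s^n=W_\rho(\hat s^{n-1}+g^n)$, nonexpansivity gives
$$\|W_\rho^{\,n-N}\hat s^N-\hat s^n\|\le\sum_{j>N}\|g^j\|,\quad\forall n\ge N .$$
Choose $N$ so that the right side is at most $1/2$. As $\|\hat s^n\|\ge1$, the orbit of $\hat s^N$ stays at distance at least $1/2$ from $Z=\{0\}$. Hence it does not converge strongly.

*Step 4. General $G_\delta$ sets.* Write $(0,\infty)\setminus S=\bigcup_{j\ge1}K_j$ with $K_j$ compact. Let $(T_j,A_j)$ be the pair constructed above for $K_j$. On the Hilbert sum of the underlying spaces put $T=\bigoplus T_j$ and $A=\bigoplus A_j$. Then $T$ is monotone and $3$-Lipschitzian, $A$ is a surjective linear isometry, and $Z=\{0\}$.

The mapping $W_\rho$ acts componentwise and does not increase the norm of any component. By dominated convergence, all its orbits tend to $0$ if and only if this is true in every summand. Therefore
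$$\Sigma(T,A)=\bigcap_{j\ge1}\Sigma(T_j,A_j)=S.\qquad\square$$

**Corollary 3.3.** *Let $H$ be separable and infinite dimensional. There are a Lipschitzian monotone operator $T:H\to H$ and a linear isometry $A$, with $\mathrm{Fix}(A)\cap\Omega=\{0\}$, for which the following is true. For all constant parameters $\alpha,\beta,c>0$ with $\alpha+\beta<2$, statement (S) holds if $\beta/c$ is irrational, and (W) holds if $\beta/c$ is rational. No pair $(T,A)$ on $H$ with $\mathrm{Fix}(A)\cap\Omega\neq\emptyset$ has the opposite behavior.*

**Proof.** The positive irrationals form a $G_\delta$ set. By Baire's theorem, the positive rationals do not. Apply Theorems 3.1 and 3.3. □

**Remark 3.1.** Condition (3.3) cannot be weakened to $\beta_n/c_n\to\rho$. Take the pair in Corollary 3.3, put $\alpha_n=\beta_n=1/2$, and choose positive irrationals $r_k\to1$. Enumerate a countable dense subset of $H$. For $k=1,2,\dots$, keep $c_n=1/(2r_k)$ for at least one step and until the exact orbits of the first $k$ points are within $1/k$ of $Z$. This takes finitely many steps by Theorem 3.1. By Lemma 2.3, the resulting scheme is strongly convergent, although $\beta_n/c_n\to1\notin\Sigma(T,A)$.

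**Remark 3.2.** The upper bound on $c_n$ cannot be dropped from Corollary 3.1. Recall that $J_cx$ converges strongly to the projection of $x$ onto $\Omega$ as $c\to\infty$; see [4]. In a separable space, the diagonal procedure of Remark 3.1 therefore produces $c_n\to\infty$ for which $x_{n+1}=J_{c_n}x_n$ converges strongly from every starting point. This applies even to the operator in Güler's counterexample [16].

**Remark 3.3.** In [10, Theorem 3.1], weak convergence of bounded sequences is asserted with (1.3) replaced by $\lambda_n\to0$ and $e_n\to0$. This weaker criterion does not suffice. For $H=\mathbb R$, $T=0$, $A=I$ and $\lambda_n=0$, the algorithm reads $x_{n+1}=x_n+e_n$. It generates the bounded divergent sequence $x_n=\sin\log(n+1)$ with $e_n\to0$. For this reason we have worked with (1.3) throughout.
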